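# HOW MANY CHECKPOINTS DOES A TRUSTED REFERENCE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can assess a client by comparing its update with a training path computed on trusted data. History-Guided Directional Aggregation makes this comparison at two checkpoints. We ask how many checkpoints ensure that an update aligned with all of them has cosine at least $-\delta$ with the reference at every step. For $K$ steps of gradient descent, we determine this number up to absolute constants, uniformly in the dimension. On long paths, convex quadratic losses need $\Theta(\delta^{-1/2}\log K)$ checkpoints. General smooth convex losses need $\Theta(\delta^{-1}\log K)$ if the schedule is fixed in advance, but only $\Theta(\delta^{-2/3}\log K)$ if it may depend on the path. A rule that reads only gradient norms attains the latter bound. For smooth nonconvex losses, fixed schedules need a constant fraction of all steps, whereas about $\sqrt K/\delta$ adaptive checkpoints are necessary and sufficient. The exponent $2/3$ persists for convex stochastic training, with an additive noise term that is tight up to logarithms.

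## 1 INTRODUCTION

A server with a small clean dataset can train its own copy of the global model and use the displacement to judge client updates (Cao et al., 2021). The verdict depends on when that training stops, because the displacement turns along the way. History-Guided Directional Aggregation (HGDA; Anonymous, 2027) therefore keeps an early and a later checkpoint and uses the less favorable assessment. Its experiments show that the two checkpoints reject different attacks.

An update can pass both tests and still oppose an intermediate reference. Testing every step closes this gap, at the cost of one model-sized vector per step and one inner product per step and client. We ask how few checkpoints give nearly the same verdict as the whole path.

The answer depends on the roughness of training paths. An arbitrary sequence of $K$ directions can require $K$ tests. Gradient descent is more constrained, and on a convex loss it must slow down in order to turn. We quantify these constraints and construct losses that exhaust them.

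The paper makes three contributions.

- We determine the optimal number of checkpoints for quadratic, convex and nonconvex losses, under both fixed and adaptive schedules. All six bounds are tight and independent of dimension.
- We give an online rule that attains the convex exponent $2/3$. No subspace of substantially smaller dimension approximates all the references, so vectors outside the path cannot compress it further.
- We extend the convex bound to stochastic gradient descent (SGD) with martingale noise. Drift and noise contribute additively, and both terms are necessary.

## 2 RELATED WORK

**Trusted references.** Zeno++ and FLTrust compare clients with one server direction (Xie et al., 2020; Cao et al., 2021). BOBA uses a server gradient for each class (Bao et al., 2024). HGDA takes two references from one path and studies their placement empirically. These works do not bound what the omitted references could reveal.

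**Length of descent paths.** Convex descent curves admit length bounds that depend on the dimension (Manselli & Pucci, 1991) or on conditioning (Gupta et al., 2021). Sampling by arc length gives a number of points inversely proportional to the error. Antognini & Sohl-Dickstein (2018) analyze the principal components of random walks and compare them with those of training paths.

**Regularization paths.** Solution paths of parameterized problems can be approximated with few pieces (Giesen et al., 2012; Mairal & Yu, 2012). Those results concern minimizers and measure error in objective value. Here the curve consists of iterates, and error is measured in direction.

**Time regularity.** The speed bound in Lemma 1 is a discrete form of the smoothing estimate for convex gradient flows (Brézis, 1973). Time regularity of order $3/2$ and the telescoping of squared speeds have precedents in deterministic evolution equations (Savaré, 1996; Nochetto et al., 2000). Converting regularity into adaptive knots is a standard idea (DeVore, 1998). Huber functions and chains of coordinates are familiar hard instances (Drori & Teboulle, 2014; Carmon et al., 2020).

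We build on these ideas. To our knowledge, the matching checkpoint bounds, the separations between fixed and adaptive schedules and the stochastic second-difference estimate (Lemma 3) are new.

## 3 METHOD

### 3.1 Setting and faithful checkpoints

The server runs gradient descent from the global model $\theta$ on an $L$-smooth trusted loss $\ell$, with step size $\eta\le1/L$. Put $f(x)=\eta\,\ell(\theta+x)$. Then $f$ is 1-smooth, meaning that its gradient is 1-Lipschitz. The displacements $x_k$ and reference directions $q_k$ are

$$x_0=0,\qquad v_k=-\nabla f(x_k),\qquad x_{k+1}=x_k+v_k,\qquad q_k=\frac{x_k}{\|x_k\|}\quad(1\le k\le K).$$

We assume $v_0\ne0$. Then $f(x_k)<f(0)$ for $k\ge1$, so each $q_k$ is defined. Norms are Euclidean, and $\lesssim$, $\asymp$ and $\Theta$ hide absolute constants.

A set $S\subseteq\{1,\dots,K\}$ is **$\delta$-faithful** if every unit vector $u$ satisfies

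$$\langle u,q_j\rangle\ge0\ \text{ for all }j\in S\quad\Longrightarrow\quad\langle u,q_k\rangle\ge-\delta\ \text{ for all }1\le k\le K.\tag{1}$$

A *fixed schedule* is one set that is faithful for every loss in a class, in every dimension. An *adaptive schedule* may depend on the path, but not on $u$. In both cases we seek the least worst-case size.

For nonconvex losses we impose $f(0)-f(x_K)\le\Gamma\|v_0\|^2$. The parameter $\Gamma$ compares total progress with the first step and enters only through its logarithm.

### 3.2 Optimal checkpoint counts

Write $\Lambda(p)=p^{-1}\log(1+pK)$.

**Proposition 1 (Checkpoint counts).** *There is an absolute $\delta_0>0$ such that, for all $0<\delta\le\delta_0$, $K\ge1$ and $\Gamma\ge4K^2$, the least worst-case size of a $\delta$-faithful schedule has the following order.*

| Trusted loss | Fixed schedule | Adaptive schedule |
|---|---|---|
| Convex quadratic | $\Lambda(\delta^{1/2})$ | $\Lambda(\delta^{1/2})$ |
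| Smooth convex | $\Lambda(\delta)$ | $\Lambda(\delta^{2/3})$ |
| Smooth nonconvex | $K$ | $\min\{K,\ \delta^{-1}\sqrt{K\log\Gamma}\}$ |

Appendices A and B prove the first two rows, and Appendix C proves the third. When $K\ge\delta^{-2}$, each entry $\Lambda(\delta^a)$ has order $\delta^{-a}\log K$.

### 3.3 Selecting checkpoints from gradient norms

Geometric grids give the fixed schedules for convex losses. For the adaptive schedule, set $p=(\delta/6)^{2/3}$. Starting from $A=1$, divide the steps into consecutive blocks $A\le k<\lceil3A/2\rceil$. Within a block, give step $k$ the label

$$\left(\left\lfloor\frac{k-A}{pA}\right\rfloor,\ \left\lfloor\frac{1-\|v_k\|^2/\|v_A\|^2}{p}\right\rfloor\right),\tag{2}$$

with second entry zero if $v_A=0$. Retain the first and last step of each label.

The first entry measures elapsed time and the second measures lost squared speed. Lemma 1 bounds the deviation from a chord by the former times the square root of the latter. Thus $O(1/p)$ labels per block give relative error $O(p^{3/2})$.

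### 3.4 Client histories

Every upper bound in Proposition 1 approximates each $q_k$, within $\delta$, by a nonnegative combination of at most two retained directions. This implies (1).

The coefficients depend only on the server's path. A client's cosines with the retained directions therefore determine all $K$ of its cosines within $\delta$. Averaging gives the same accuracy for its mean alignment over any history window, even when different rounds retain different steps. HGDA's score for a reference has the sign of this mean alignment, so the guarantee extends to history-based acceptance without further checkpoints.

### 3.5 Stochastic reference training

Suppose now that

$$x_{k+1}=x_k-\nabla f(x_k)+\xi_k,\qquad\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad\mathbb E\|\xi_k\|^2\le\sigma^2,$$

where $\mathcal F_k$ contains the history through $x_k$. Noise can bring an iterate arbitrarily close to zero. We therefore measure opposition against the typical displacement $R_k=\max_{j\le k}(\mathbb E\|x_j\|^2)^{1/2}$. Let $N$ be the least size of a set satisfying (1) on the realized path, with the conclusion replaced by $\langle u,x_k\rangle\ge-\delta R_k$.

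**Proposition 2 (Checkpoint counts under noise).** *Let $f$ be convex and $\frac12$-smooth, $K\ge2$ and $0<\delta\le\delta_0$. Suppose $\sigma\sqrt k\le\nu R_k$ for all $k\le K$, where $0\le\nu\le1$. Then*

$$\mathbb EN\lesssim\left(\delta^{-2/3}+\nu^2\delta^{-2}\log^2K\right)\log K.$$

*For $K\ge\delta^{-3}$, some such process has $N\gtrsim(\delta^{-2/3}+\nu^2\delta^{-2})\log K$ on every realization.*

Gradient norms need not decrease under noise, so the analysis of rule (2) does not apply. Appendix D instead bounds squared distances from above and below by expected loss decreases. Their leading terms cancel in the parallelogram identity.

## 4 HARD INSTANCES

### 4.1 What two checkpoints can miss

For $a>0$ and an integer $t\ge1$, consider the scalar Huber loss whose derivative is $x-at$ clipped to $[-a,a]$. It is convex and 1-smooth, and gradient descent gives

$$x_k=a\min(k,t).\tag{3}$$

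Sum three such losses on separate coordinates, with stopping times $s$, $ms$ and $m^2s$ for integers $s\ge1$ and $m\ge2$. Take $a=t^{-1/2}$ in each. At the stopping times, the displacements are proportional to

$$(1,\ m^{-1/2},\ m^{-1}),\qquad(1,\ m^{1/2},\ 1),\qquad(1,\ m^{1/2},\ m).$$

The vector $(1,-(m+1)/\sqrt m,1)$ is orthogonal to the first and third. Its cosine with the second is

$$-\frac{m-1}{\sqrt{(m+2)(m+4+1/m)}}.$$

Checkpoints a factor 16 apart can therefore miss a cosine below $-0.42$. At a factor 400 the cosine is below $-0.82$, and it tends to $-1$ as the ratio grows. For comparison, HGDA's CIFAR-10 checkpoints are a factor 20 apart.

### 4.2 From one gap to a lower bound

A *witness* for an interval $J$ is a unit vector whose cosine is nonnegative at every step outside $J$ and below $-\delta$ at some step inside it. Every faithful set must meet $J$. Against fixed schedules, each interval may use a different loss. Against adaptive schedules, one loss must supply all the witnesses.

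HGDA accepts only strictly positive scores. In each of our instances, some vector has positive inner product with every $x_k$, $k\ge1$. Adding a small multiple of it makes a witness pass the strict test.

## 5 LIMITATIONS

Faithfulness measures agreement with the whole-path test. It does not show that an accepted update is harmless, and the whole-path test can reject benign clients that two checkpoints accept. The bounds are worst-case, and we report no experiments. We treat constant step sizes without momentum. The stochastic result assumes convexity, does not provide an online rule and leaves a factor $\log^2K$ in its noise term.

## 6 CONCLUSION

No constant number of checkpoints represents all trusted training paths. Logarithmically many suffice for convex losses, with optimal accuracy exponent $1/2$ for quadratics, $2/3$ for adaptive schedules and $1$ for fixed schedules. For nonconvex losses, adapting to the path reduces the count from linear to nearly the square root of the training length.

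## AI USE STATEMENT

An AI system formulated the question, derived the proofs and wrote this paper. The proofs have not been machine-checked.

## REFERENCES

Anonymous. History-guided directional aggregation for Byzantine-robust federated learning. Under review at *ICLR*, 2027.

J. Antognini and J. Sohl-Dickstein. PCA of high dimensional random walks with comparison to neural network training. *NeurIPS*, 2018.

W. Bao, J. Wu, and J. He. BOBA: Byzantine-robust federated learning with label skewness. *AISTATS*, 2024.

H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

X. Cao, M. Fang, J. Liu, and N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. *NDSS*, 2021.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

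R. DeVore. Nonlinear approximation. *Acta Numerica*, 1998.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

J. Giesen, M. Jaggi, and S. Laue. Approximating parameterized convex optimization problems. *ACM Transactions on Algorithms*, 2012.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 1991.

R. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, 2000.

G. Savaré. Weak solutions and maximal regularity for abstract evolution inequalities. *Advances in Mathematical Sciences and Applications*, 1996.

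A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

C. Xie, S. Koyejo, and I. Gupta. Zeno++: Robust fully asynchronous SGD. *ICML*, 2020.

## A UPPER BOUNDS FOR CONVEX LOSSES

### A.1 Preliminaries

**Smooth convex interpolation.** Every convex $L$-smooth function satisfies

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{4}$$

Conversely, any finite list of points, values and gradients satisfying (4) for all ordered pairs is realized by a convex $L$-smooth function (Taylor et al., 2017). Adding (4) in both orders shows that $x\mapsto x-\nabla f(x)$ is nonexpansive when $L\le2$.

**Normalization.** For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$.

**The geometric grid.** For $0<p\le1$, put $t_0=0$, $h_0=1$, $t_{i+1}=t_i+h_i$ and $h_i=\lceil pt_i\rceil$ for $i\ge1$. Then

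$$t_{i+1}\le2t_i,\qquad h_{i-1}\le h_i\le2h_{i-1},\qquad h_i\ge pt_i\qquad(i\ge1).\tag{5}$$

Let $n(p)$ count the indices $i\ge1$ with $t_i\le K$. Since $(1+pt_i)/2\le h_i\le1+pt_i$, we have $(1+p/2)^i\le1+pt_i\le(1+p)^i$. Hence $n(p)\asymp\Lambda(p)$. Multiplying $p$ by a constant changes $\Lambda(p)$ by at most a constant factor.

**Chords.** For $a<b$ and $a\le k\le b$, write $\bar x_k=x_a+\frac{k-a}{b-a}(x_b-x_a)$. If $a,b\in S$ and $\|x_k-\bar x_k\|\le\delta\|x_k\|$, then (1) holds at step $k$.

### A.2 Turning requires slowing down

**Lemma 1 (Speed and chord bounds).** *Let $f$ be convex and 1-smooth. Then $\|v_k\|$ is nonincreasing and $k\|v_k\|\le\|x_k\|$. On every interval $[a,b]$,*

$$\|x_k-\bar x_k\|\le3(b-a)\sqrt{\|v_a\|^2-\|v_b\|^2}.$$

*Proof.* Monotonicity follows from nonexpansiveness. Equation (4) gives

$$f(x_i)-f(x_{i+1})\ge\langle v_{i+1},v_i\rangle+\tfrac12\|v_i-v_{i+1}\|^2=\tfrac12\left(\|v_i\|^2+\|v_{i+1}\|^2\right).$$

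For $j<k$, convexity and summation therefore yield

$$\langle v_j,x_k-x_j\rangle\ge f(x_j)-f(x_k)\ge\tfrac12\|v_j\|^2+\left(k-j-\tfrac12\right)\|v_k\|^2.\tag{6}$$

It follows that

$$\|x_j-x_k\|^2-\|x_{j+1}-x_k\|^2=2\langle v_j,x_k-x_j\rangle-\|v_j\|^2\ge(2(k-j)-1)\|v_k\|^2.$$

Summing over $0\le j<k$ gives $\|x_k\|^2\ge k^2\|v_k\|^2$.

Next, let $e_k=x_k-x_a-(k-a)v_a$. We have $\|x_k-x_a\|\le(k-a)\|v_a\|$, and (6) gives $\langle v_a,x_k-x_a\rangle\ge(k-a)\|v_k\|^2$. Expanding the square gives

$$\|e_k\|^2\le2(k-a)^2\left(\|v_a\|^2-\|v_k\|^2\right).$$

Finally, $x_k-\bar x_k=e_k-\frac{k-a}{b-a}e_b$ and $2\sqrt2<3$. □

### A.3 The three schedules

**Proposition 3 (Convex upper bounds).** *Let $0<\delta\le1$.*

*(a) Rule (2) is $\delta$-faithful for convex losses and retains $O(\Lambda(\delta^{2/3}))$ steps.*

*(b) The grid with $p=\delta/2$ is $\delta$-faithful for convex losses.*

*(c) The grid with $p=\sqrt\delta$, together with step $K$, is $\delta$-faithful for convex quadratics.*

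*Proof.* (a) In the block starting at $A$, Lemma 1 gives

$$\|x_k\|\ge\|x_A\|-(k-A)\|v_A\|\ge A\|v_A\|/2.$$

Both entries of (2) are nondecreasing, so each label occupies an interval $[a,b]$. On it, $b-a\le pA$ and $\|v_a\|^2-\|v_b\|^2\le p\|v_A\|^2$. The chord error is therefore at most $3p^{3/2}A\|v_A\|\le\delta\|x_k\|$.

Each block has at most $1+3/(2p)$ labels. Blocks with $A\le1/p$ contain $O(\min\{K,1/p\})$ steps in total, and there are $O(\log(1+pK))$ other blocks. This gives the count.

(b) For $t_i\le k<t_{i+1}$, we have $k-t_i<pt_i$. Lemma 1 gives $\|x_k-x_{t_i}\|\le p\|x_{t_i}\|$, so $\|q_k-q_{t_i}\|\le\delta$.

(c) In an eigenbasis of the Hessian, each coordinate of $x_k$ is a fixed multiple of $s_k=\sum_{j<k}r^j$ for some $r\in[0,1]$. Inside $[a,b]$, the second differences of $s$ have magnitude at most $(1-r)r^a$. For $k\ge a$,

$$s_k\ge\sum_{j<a}(r^j-r^a)\ge\sum_{j<a}(a-j)(1-r)r^a\ge\tfrac12a^2(1-r)r^a.$$

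The error of linear interpolation is at most $(b-a)^2/8$ times the largest second difference. Applying this in each coordinate gives

$$\|x_k-\bar x_k\|\le\left(\frac{b-a}{2a}\right)^2\|x_k\|.$$

Consecutive checkpoints are either adjacent or satisfy $b-a\le2pa$, which proves the claim. □

## B LOWER BOUNDS FOR CONVEX LOSSES

Let $J_i=(t_{i-1},t_{i+1})$ for $1\le i\le n(p)$. A step belongs to at most two of these intervals. Witnesses for all of them therefore force $n(p)/2$ checkpoints. We use the tent functions

$$T_i(k)=\frac{\min(k,t_i)-\min(k,t_{i-1})}{h_{i-1}}-\frac{\min(k,t_{i+1})-\min(k,t_i)}{h_i}.\tag{7}$$

The tent $T_i$ vanishes outside $J_i$ and equals one at $t_i$.

**Proposition 4 (Convex lower bounds).**

*(a) For $\delta\le1/10$, some convex loss requires at least $n((10\delta)^{2/3})/2$ checkpoints.*

*(b) For $\delta\le1/7$, every fixed schedule for convex losses has size at least $n(7\delta)/2$, even in dimension three.*

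*(c) For sufficiently small $\delta$, some convex quadratic requires $\Omega(\Lambda(\sqrt\delta))$ checkpoints.*

*Proof.* (a) For $1\le j\le n(p)+1$, use one coordinate of the form (3), with stopping time $t_j$ and speed $a_j=\sqrt{h_j}/t_j$. For $1\le k\le K$,

$$\|x_k\|^2=\sum_{j\ge1:\,t_j\le k}h_j+k^2\sum_{j:\,t_j>k}\frac{h_j}{t_j^2}\in[k,4k].\tag{8}$$

Indeed, the first sum lies in $[k,2k]$. The second term is at most $2k$, because $h_j/t_j^2\le2(1/t_j-1/t_{j+1})$.

Equation (7) gives a vector $w_i$, supported on coordinates $i-1,i,i+1$, with $\langle w_i,x_k\rangle=T_i(k)$. Coordinate zero is omitted when $i=1$. By (5), the entries have magnitudes at most $2^{3/2}$, $3$ and $2$ times $t_i/h_i^{3/2}$. Hence $\|w_i\|\le\sqrt{21}\,t_i/h_i^{3/2}$ and

$$\left\langle\frac{w_i}{\|w_i\|},q_{t_i}\right\rangle\ge\frac{(h_i/t_i)^{3/2}}{2\sqrt{21}}>\frac{p^{3/2}}{10}.\tag{9}$$

For $p=(10\delta)^{2/3}$, each $-w_i/\|w_i\|$ is a witness for $J_i$.

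(b) For a given $i$, keep only the coordinates stopping at $t_{i-1},t_i,t_{i+1}$, now with speed one. The vector representing $T_i$ has norm at most $\sqrt{14}/h_i$, while $\|x_{t_i}\|\le\sqrt3\,t_i$. Its cosine at $t_i$ is at least $p/\sqrt{42}>p/7$. Take $p=7\delta$ and reverse its sign.

(c) For each power of two $A<2K$ and each $l\in\{1,2,3\}$, use the coordinate $\sqrt A(1-e^{-lk/A})$. This is the gradient-descent path of a scalar quadratic with curvature $1-e^{-l/A}$. The full path satisfies

$$\|x_k\|^2\le\sum_{A\le k}3A+\sum_{A>k}14k^2/A\le34k.$$

Given $i$, choose $A$ with $t_i\le A<2t_i$. Put $y_k=e^{-k/A}$ and

$$P(y)=(1-y)(y-y_{t_{i-1}})(y-y_{t_{i+1}}).$$

Since $P(1)=0$, this polynomial is a combination of $1-y$, $1-y^2$ and $1-y^3$. The coefficients have magnitudes at most $3$, $3$ and $1$. Thus $P(y_k)=\langle w,x_k\rangle$ for some $w$ with $\|w\|\le\sqrt{19/A}$.

This inner product is nonnegative outside $J_i$. At $t_i$, Equation (5) gives

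$$-P(y_{t_i})\ge(1-e^{-1/2})\cdot e^{-1}\frac{h_{i-1}}A\cdot e^{-2}\frac{h_i}A\gtrsim p^2.$$

Also $\|w\|\|x_{t_i}\|\le\sqrt{19\cdot34}$. Taking $p$ to be a sufficiently large constant times $\sqrt\delta$ makes $w/\|w\|$ a witness. □

The first instance also resists compression by vectors outside the path.

**Proposition 5 (Arbitrary reference subspaces).** *For $\delta\le1/30$, there is a convex loss for which every linear subspace within distance $\delta$ of all the $q_k$ has dimension $\Omega(\Lambda(\delta^{2/3}))$.*

*Proof.* Use instance (a) with $p=(30\delta)^{2/3}$ and $n=n(p)$. Let $M$ be the matrix with rows $w_i/\|w_i\|$. Each coordinate occurs in at most three rows, so $\|M\|\le\sqrt3$. By (7) and (9), $Mq_{t_i}=\gamma_i\mathbf e_i$ with $\gamma_i\ge3\delta$, where $\mathbf e_i$ is a standard basis vector of $\mathbb R^n$.

For an approximating subspace $V$, it follows that $\operatorname{dist}(\mathbf e_i,MV)^2\le1/3$. These squared distances sum to $n-\dim MV$, so $\dim V\ge2n/3$. □

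## C NONCONVEX LOSSES

### C.1 Upper bound

**Proposition 6 (Total turning).** *For a 1-smooth loss with $f(0)-f(x_K)\le\Gamma\|v_0\|^2$,*

$$\sum_{k=1}^{K-1}\|q_{k+1}-q_k\|\le8\sqrt{K\log(2\Gamma)}.$$

*Proof.* Let $E_k=\sum_{j<k}\|v_j\|^2$. Smoothness gives

$$\tfrac12E_k\le f(0)-f(x_k)\le\|v_0\|\|x_k\|+\tfrac12\|x_k\|^2.$$

Since $\|v_0\|\le\sqrt{E_k}$, we obtain $\|x_k\|\ge(\sqrt2-1)\sqrt{E_k}$. Hence $\|q_{k+1}-q_k\|\le5\|v_k\|/\sqrt{E_k}$.

Smoothness also gives $\|v_k\|\le2\|v_{k-1}\|$, so $\|v_k\|^2/E_k\le4$. On $[0,4]$ we have $y\le2.5\log(1+y)$. Therefore

$$\sum_{k=1}^{K-1}\frac{\|v_k\|^2}{E_k}\le2.5\log\frac{E_K}{E_1}\le2.5\log(2\Gamma).$$

Cauchy–Schwarz completes the proof. □

Retain step one, and then every step whose direction is more than $\delta$ from the last retained direction. This set is faithful and has size at most $1+8\sqrt{K\log(2\Gamma)}/\delta$. Retaining every step gives the bound $K$.

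### C.2 Realizing prescribed motion

The next lemma adds coordinates that act as a clock. They keep different steps far enough apart for one smooth loss to generate the prescribed motion. Let $\omega_k=B^{-1/2}\sum_{l=k}^{k+B-1}\mathbf e_l$, so that $\langle\omega_j,\omega_k\rangle=[1-|j-k|/B]_+$.

**Lemma 2 (Clock construction).** *There is an absolute even integer $B\ge4$ with the following property. Suppose scalars $\rho_k$ and vectors $z_k$, indexed by $0\le k\le K$, satisfy*

$$0<\rho_k\le\rho_{k+1}\le e^{1/B}\rho_k,\qquad\|z_k\|\le\rho_k,\qquad\|z_{k+1}-z_k\|\le2\pi\rho_k/B.$$

*Then some 1-smooth loss has gradient steps $v_k=(\rho_k\omega_k,z_k)$ and values $f(x_k)=-\sum_{i<k}\|v_i\|^2$.*

*Proof.* Fix $j<k$, and put $n=k-j$, $X=x_k-x_j$ and $P=\sum_{i=j}^{k-1}\rho_i^2$. Each index in $[j,k)$ has at least $\min(n,B)/2$ indices of that interval within distance $B/2$. Expanding the clock component of $\|X\|^2$ therefore gives $\|X\|^2\ge\min(n,B)P/8$.

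We claim that, for $B$ large and $l\in\{j,k\}$,

$$\|v_k-v_j\|\le\frac{\|X\|}{10},\qquad\left|\sum_{i=j}^{k-1}\langle v_l-v_i,v_i\rangle\right|\le\frac{\|X\|^2}{10}.\tag{10}$$

If $n\le B$, all steps indexed by $[j,k]$ have norm $O(\rho_j)$ and differ by $O(\rho_j\sqrt{n/B})$. Also $\|X\|\gtrsim n\rho_j$. The two left sides are thus $O(\|X\|/\sqrt B)$ and $O(\|X\|^2/\sqrt B)$.

If $n>B$, then $P\ge B\rho_k^2/e^2$, so $\|v_j\|$ and $\|v_k\|$ are $O(\|X\|/B)$. The second left side is at most $\|v_l\|\|X\|+2P=O(\|X\|^2/B)$. This proves (10).

Up to sign, the sum in (10) is the first-order Taylor remainder of the prescribed data, based at $x_l$. Add $\|x\|^2/2$ to the values and $x$ to the gradients. The new data satisfy (4) with $L=2$, because $\frac12-\frac1{10}\ge\frac14(\frac{11}{10})^2$. Let $G$ be a convex 2-smooth interpolant. The map $x\mapsto x-\nabla G(x)$ is nonexpansive, so $f=G-\|x\|^2/2$ is 1-smooth. □

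### C.3 Lower bounds

**Proposition 7 (Nonconvex lower bounds).** *Let $\delta\le1/16$ and $\Gamma\ge4K^2$. Adaptive schedules need $\Omega(\min\{K,\sqrt{K\log\Gamma}/\delta\})$ checkpoints, and fixed schedules need $\Omega(K)$.*

*Proof.* For an even $\tau\ge B$, a *bump* on $[a,a+\tau]$ sets $z_k=\rho_a\sin(2\pi(k-a)/\tau)\,\mathbf e$, where $\mathbf e$ is a fresh coordinate vector. Set $z_k=0$ outside the bumps. Bumps with disjoint interiors satisfy the conditions of Lemma 2.

The coordinate $\langle\mathbf e,x_k\rangle$ vanishes outside $(a,a+\tau)$. At $k=a+\tau/2$, it equals $\rho_a\cot(\pi/\tau)\ge\rho_a\tau/4$, and all other bump coordinates vanish. The Gram matrix of the $\omega_i$ has row sums at most $B$. The clock component therefore has squared norm at most $BP_k$, where $P_k=\sum_{i<k}\rho_i^2$. It follows that $-\mathbf e$ is a witness whenever

$$\rho_a\tau>8\delta\sqrt{BP_{a+\tau/2}}.\tag{11}$$

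For adaptive schedules, take $T=\max\{B,4K/\log\Gamma\}$ and $\rho_k=e^{k/T}$. Then $\|v_0\|=1$ and

$$f(0)-f(x_K)\le2Ke^{2K/T}\le2K\sqrt\Gamma\le\Gamma.$$

Let $\tau$ be the least even integer at least $\max\{B,16\delta\sqrt{BT}\}$. Since $\tau\le2T$, we have $P_{a+\tau/2}\le e^2T\rho_a^2/2$, and (11) holds. Place $\lfloor K/\tau\rfloor$ consecutive bumps. A faithful set is nonempty and meets every bump, so its size is at least

$$\frac K{2\tau}\gtrsim\min\left\{K,\frac{\sqrt{K\log\Gamma}}\delta\right\}.$$

For fixed schedules, consider any $[a,a+B]\subseteq[0,K]$. Place a single bump there, with $\rho_k=\max\{1,\sqrt K e^{-[a-k]_+/B}\}$. Then $\rho_a=\sqrt K$ and $P_{a+B/2}\le2BK$, so (11) holds. Also $f(0)-f(x_K)\le2K^2\le\Gamma\|v_0\|^2$. A fixed schedule must meet the interior of every such interval, and hence has size $\Omega(K)$. □

Propositions 3, 4, 6 and 7 together prove Proposition 1.

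## D STOCHASTIC TRAINING

We work under the assumptions of Proposition 2 and continue the path without noise after step $K$. Fix a power of two $H\ge1$ with $2H\le K$, and put $R=R_{2H}$. Then $\sigma\sqrt{2H}\le\nu R\le R$.

Let $\psi_k$ be the noiseless path. Nonexpansiveness gives $\mathbb E\|x_k-\psi_k\|^2\le\sigma^2k$ and $\|\psi_{j+k}\|\le\|\psi_j\|+\|\psi_k\|$. Thus $\|\psi_k\|\le2R$ for $k\le2H$, and consequently $R_{8H}\le10R$.

### D.1 Second differences

**Lemma 3 (Regularity of convex SGD).** *Let $\Delta_{a,h}=x_{a+2h}-2x_{a+h}+x_a$. For $1\le h\le H/2$,*

$$\sum_{a=H}^{6H}\mathbb E\|\Delta_{a,h}\|^2\lesssim\frac{h^3R^2}{H^2}+\sigma^2hH.$$

*Proof.* Write $g_k=\nabla f(x_k)$ and define

$$F_k=\mathbb Ef(x_k),\qquad G_k=\mathbb E\|g_k\|^2,\qquad\Phi_k=F_k-G_k/2,\qquad d_k=\Phi_{k-1}-\Phi_k.$$

*One-step bounds.* Equation (4) with $L=1/2$ gives

$$f(x_{k-1})-f(x_k)\ge\langle g_k,g_{k-1}-\xi_{k-1}\rangle+\|g_k-g_{k-1}\|^2.$$

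Because the noise is conditionally centered,

$$\mathbb E\langle g_k,\xi_{k-1}\rangle=\mathbb E\langle g_k-g_{k-1},\xi_{k-1}\rangle\le\tfrac12\mathbb E\|g_k-g_{k-1}\|^2+\tfrac12\sigma^2.$$

Hence $F_{k-1}-F_k\ge(G_{k-1}+G_k-\sigma^2)/2$. This implies

$$F_k\le\Phi_{k-1}+\frac{\sigma^2}2,\qquad F_k\le\frac{\Phi_{k-1}+\Phi_k}2+\frac{\sigma^2}4.\tag{12}$$

For any square-integrable, $\mathcal F_k$-measurable $y$, expanding the square and using convexity gives

$$\mathbb E\|x_{k+1}-y\|^2\le\mathbb E\|x_k-y\|^2-2\left(\Phi_k-\mathbb Ef(y)\right)+\sigma^2.\tag{13}$$

*Two-sided distance bounds.* For $a\ge1$, let $D(a,h)=\mathbb E\|x_{a+h}-x_a\|^2$. Sum (13) over $a\le k<a+h$ with $y=x_a$. The second inequality of (12) gives

$$D(a,h)\le hd_a+2\sum_{i=1}^{h-1}(h-i)d_{a+i}+\tfrac32\sigma^2h.$$

Now take $y=\mathbb E[x_{a+h}\mid\mathcal F_a]$. Jensen's inequality gives $\mathbb Ef(y)\le F_{a+h}$ and $\mathbb E\|x_a-y\|^2\le D(a,h)$. The same summation yields

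$$D(a,h)\ge hd_{a+h}+2\sum_{i=1}^{h-1}i\,d_{a+i}-\tfrac32\sigma^2h.$$

In both bounds, the coefficients of the $d_k$ are nonnegative and sum to $h^2$. The parallelogram identity reads

$$\mathbb E\|\Delta_{a,h}\|^2=2D(a,h)+2D(a+h,h)-D(a,2h).$$

There are therefore probability vectors $\mu,\mu'$ on $\{0,\dots,2h\}$, independent of $a$, such that

$$\mathbb E\|\Delta_{a,h}\|^2\le4h^2\sum_{i=0}^{2h}(\mu_i-\mu_i')d_{a+i}+9\sigma^2h.\tag{14}$$

*Summation by parts.* Let $b$ minimize $F_b$ over $1\le b\le8H$, and put $c=F_b-\sigma^2/2$. By (12), $\Phi_k\ge c$ for $0\le k<8H$. Summing (13) with the deterministic point $y=\mathbb Ex_b$ gives

$$\sum_{k=0}^{8H-1}(\Phi_k-c)\le\tfrac12R_{8H}^2+8\sigma^2H\lesssim R^2.\tag{15}$$

Fix a smooth function $\chi\ge0$ that equals one on $[1,6]$ and is supported in $(0,7)$. Put

$$\zeta_k=\sum_{i=0}^{2h}(\mu_i-\mu_i')\,\chi\!\left(\frac{k-i}H\right).$$

This vanishes for $k\le0$ and for $k\ge8H$. The first differences of $\chi(\cdot/H)$ vary by $O(h/H^2)$ across $2h$ steps. Since $\mu$ and $\mu'$ both have mass one, $|\zeta_{k+1}-\zeta_k|\lesssim h/H^2$. By (15),

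$$\sum_kd_k\zeta_k=\sum_{k=0}^{8H-1}(\Phi_k-c)(\zeta_{k+1}-\zeta_k)\lesssim\frac{hR^2}{H^2}.$$

Multiplying (14) by $\chi(a/H)$ and summing over $a$ proves the lemma. □

### D.2 From regularity to checkpoints

The upper bound uses the classical dyadic decomposition behind the Rademacher–Menshov inequality.

*Proof of Proposition 2.* For a sequence $z$, let $V(z)$ be the supremum of $(\sum_i\|z_{k_{i+1}}-z_{k_i}\|^2)^{1/2}$ over increasing index sequences. This is a seminorm.

If $z$ is a sum of tents with disjoint interiors and peak vectors $c_l$, then $V(z)^2\le4\sum_l\|c_l\|^2$. To see this, split each increment that crosses between tents at a zero of $z$, which costs a factor two. Within one tent, the squared increments sum to at most the largest increment times the total variation, and hence to at most $2\|c_l\|^2$.

*Decomposition.* Choose $t$ uniformly from $\{H,\dots,2H-1\}$, independently of the path. On $[t,t+4H]$, let $x^{(h)}$ be the linear interpolant of $x$ on the grid $t+h\mathbb Z$. For a power of two $h\le H/2$, the difference $x^{(h)}-x^{(2h)}$ consists of tents with peaks $-\Delta_{a,h}/2$, where $a\equiv t\pmod{2h}$. Each $a$ occurs with probability at most $1/(2h)$. Lemma 3 therefore gives

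$$\left(\mathbb E\,V(x^{(h)}-x^{(2h)})^2\right)^{1/2}\lesssim\frac{hR}H+\nu R.$$

Let $h_*$ be the largest power of two at most $\max\{1,\delta^{2/3}H\}$, and put $z=x-x^{(h_*)}$. Summing over powers of two $h<h_*$ gives

$$\mathbb E\,V(z)^2\lesssim R^2\left(\delta^{4/3}+\nu^2\log^2K\right).\tag{16}$$

*Selection.* Scan the block $[2H,\min\{4H,K\}]$. Mark its first step, and then each step at which $z$ is more than $\delta R/2$ from its last marked value. There are at most $1+4V(z)^2/(\delta R)^2$ marks. Within the block, retain the endpoints, the marks, their predecessors and the $O(\delta^{-2/3})$ points of $t+h_*\mathbb Z$.

Between consecutive nonadjacent retained steps, $x^{(h_*)}$ is affine and $z$ stays in a ball of radius $\delta R/2$. The chord error is thus at most $\delta R\le\delta R_k$. By (16), the expected count is $O(\delta^{-2/3}+\nu^2\delta^{-2}\log^2K)$. Adding step one and summing over the $O(\log K)$ values of $H$ proves the upper bound.

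*Lower bound.* The Huber loss in (3) is only 1-smooth, so we use a $\frac12$-smooth variant. Give coordinate $j$ the derivative $(x-a_j(t_j+1))/2$, clipped to $[-a_j,a_j]$, with the grid and speeds of Proposition 4(a). Its steps equal $a_j$ for $k<t_j$ and halve at every later step. Its path is therefore $a_jm_j(k)$, where

$$m_j(k)=\sum_{s\ge0}2^{-s-1}\min(k,t_j+s).$$

Since $\min(k,t_j)\le m_j(k)\le2\min(k,t_j)$, Equation (8) shows that the squared norm of this path lies in $[k,16k]$. Append coordinates on which $f$ does not depend, and let $\xi_k$ equal $\pm\nu$ times a fresh coordinate vector, with independent fair signs. With $\sigma=\nu$, we have $k\le R_k^2\le17k$, so the noise assumption holds.

*The drift term.* Use the vector $w_i$ from Proposition 4(a), for $i\ge2$. The three coefficients in (7) sum to zero, and $\min(k,t+s)=s+\min(k-s,t)$. Hence

$$\langle w_i,x_k\rangle=\sum_{s\ge0}2^{-s-1}T_i(k-s).$$

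These functions have tails, so we use a rank argument in place of witnesses. Subtracting consecutive values gives $\langle w_i,2x_k-x_{k-1}\rangle=T_i(k)$.

Let $S$ be faithful and $U=\operatorname{span}\{x_j:j\in S\}$. Applying the definition to unit vectors orthogonal to $U$ gives $\operatorname{dist}(x_k,U)\le\delta R_k$. Thus $y_i=(2x_{t_i}-x_{t_i-1})/R_{t_i}$ lies within $3\delta$ of $U$.

Let $M$ have rows $w_i/\|w_i\|$ for $2\le i\le n(p)$. Then $\|M\|\le\sqrt3$ and $My_i=\gamma_i\mathbf e_i$, where $\gamma_i\ge p^{3/2}/\sqrt{21\cdot17}\ge p^{3/2}/20$. Take $p=(180\delta)^{2/3}$, so that $\gamma_i\ge9\delta$. As in Proposition 5, $\dim U\ge2(n(p)-1)/3$. Since $S$ is nonempty, $N\gtrsim\Lambda(\delta^{2/3})$.

*The noise term.* Suppose $\nu\ge8\delta$, and use a second grid with $p=64\delta^2/\nu^2$. On that grid, put

$$w=\frac1{\nu^2h_{i-1}}\sum_{t_{i-1}\le j<t_i}\xi_j-\frac1{\nu^2h_i}\sum_{t_i\le j<t_{i+1}}\xi_j.$$

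Then $\langle w,x_k\rangle=T_i(k)$ for $k\le K$, and $\|w\|^2\le3/(\nu^2h_i)$. The unit vector $-w/\|w\|$ is orthogonal to the path outside $J_i$. Its inner product with $x_{t_i}$ is at most $-\nu\sqrt{p/51}\,R_{t_i}<-\delta R_{t_i}$. Hence $N\gtrsim\Lambda(\delta^2/\nu^2)$.

For $K\ge\delta^{-3}$, these two bounds have orders $\delta^{-2/3}\log K$ and $\nu^2\delta^{-2}\log K$. If $\nu<8\delta$, the first already dominates the second up to a constant. □
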